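\documentclass[aps,pre]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\smean}[1]{\langle #1 \rangle}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\result}[2]{\par\medskip\noindent{\bf Result #1.} {\em #2}\par\medskip}

\begin{document}

\title{Subthreshold membrane dynamics under renewal synaptic input:\\
stability and variance from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random synaptic input can hold a passive neural membrane in a steady state, make it oscillate, or destabilize it. Hillenbrand [Phys.\ Rev.\ E {\bf 66}, 021909 (2002)] identified these regimes in a model of linearly summed postsynaptic potentials. The present paper gives a shorter proof of his stability conditions and asymptotic moments. As in his main analysis, there are no delays, interstimulus times and reversal potentials are drawn independently, the latter with finite variance, and moments are taken at the input times. One identity for a quadratic form replaces both the eigenvalue problem and the linear system for the second moments. It shows that (i) for every distribution of interstimulus times, mean-square stability is equivalent to a single quadratic inequality in the synaptic amplitude $\gamma$; (ii) for Poisson input with mean interval $\rho$, in units of the synaptic rise time, this inequality is $e\gamma<2+2\sqrt{1+\rho}$. For Poisson input of high rate, $\gamma<4/e$, and nonconstant reversal potentials, persistent oscillation of individual trajectories is established by a mean-square error bound.
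\end{abstract}

\maketitle

\section{Introduction}

The effect of a synapse depends on how far the membrane potential is from the synaptic reversal potential, and it takes time to develop. Synaptic bombardment therefore acts as a sluggish negative feedback, applied at random times. Hillenbrand \cite{H02} analyzed a minimal model of this feedback. His main result consists of conditions for convergence of the mean and variance of the potential, formulas for their limits, and the conclusion that Poisson input can sustain oscillations without a pacemaker.

Most of the labor in Ref.\ \cite{H02} concerns the second moments. Their stability is expressed through the roots of a cubic, which are examined graphically and, for Poisson input, expanded at high rates. Their limits come from a three-dimensional linear system whose solution is too long to be displayed. I am not aware of a later derivation for this model. The general criteria available today \cite{Antunes12,Moussa26} lead to the same eigenvalue problem or to an equivalent test that still has to be carried out.

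In this paper, I obtain the stability condition and the variance together from one identity, Eq.\ (\ref{key}), which is checked in three lines. No cubic has to be examined, and the distribution of interstimulus times remains arbitrary. I then turn to Poisson input and individual trajectories. The one external result used there, beyond elementary probability, is Doob's maximal inequality. The extension to small delays, which Ref.\ \cite{H02} sketches and quotes from other work, is not treated.

\section{Modeling synaptic input}

The model is that of Ref.\ \cite{H02}. Time is measured in units of the rise time $\tau$ of a postsynaptic potential (PSP), and the potential is measured from rest. An input at time $t_i$ with reversal potential $s_i$ evokes a PSP of amplitude $\gamma\,[s_i-V(t_i)]$, where $\gamma>0$. With $\kappa:=e\gamma$, the sum of all PSPs is
\begin{equation}
\label{model}
V(t)=\kappa\sum_{t_i<t}\left[s_i-V(t_i)\right](t-t_i)\,e^{-(t-t_i)} \ .
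\end{equation}
The interstimulus times $r_j:=t_{j+1}-t_j$ are copies of a random variable $r>0$, and the $s_j$ are copies of a random variable $s$ with $\smean{s^2}<\infty$. All of them are independent. No densities are required. The input times enter through the five positive numbers
\begin{equation}
\label{params}
\alpha:=\mean{e^{-r}} \ ,\quad \beta:=\mean{re^{-r}} \ ,\quad
a:=\mean{e^{-2r}} \ ,\quad b:=\mean{re^{-2r}} \ ,\quad c:=\mean{r^2e^{-2r}} \ .
\end{equation}
Note that $\alpha<1$, that $\epsilon:=1-a>0$, and that $b^2\le ac$ by the Cauchy--Schwarz inequality. The parameters of Ref.\ \cite{H02} are $(a_1,b_1,a_2,b_2,c_2)=(\alpha,e\beta,a,2eb,e^2c)$.

\section{Analysis and results}

Sections \ref{sec_chain}--\ref{sec_var} hold for any distribution of $r$. Sections \ref{sec_poisson} and \ref{sec_osc} specialize to Poisson input. Each derivation ends with a statement of what it has proved.

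\subsection{The dynamics from one input to the next\label{sec_chain}}

As in Ref.\ \cite{H02}, let $x_j:=V(t_j)$ and introduce a second variable, here scaled as $w_j:=\kappa\sum_{i<j}(s_i-x_i)\,e^{-(t_j-t_i)}$. Inserting $t_{j+1}-t_i=(t_j-t_i)+r_j$ into Eq.\ (\ref{model}) shows that one step maps $(x,w)$ to
\begin{equation}
\label{step}
x'=(x+rp)\,e^{-r} \ ,\quad w'=p\,e^{-r} \ ,\quad\mbox{where}\quad p:=w+\kappa(s-x) \ .
\end{equation}
For the column vector $X_j:=(x_j,w_j)^{\sf T}$ this reads
\begin{equation}
\label{chain}
X_{j+1}=M_j\left(X_j+\kappa s_jE\right) \ ,\quad
M_j:=e^{-r_j}\begin{pmatrix}1-\kappa r_j & r_j\\ -\kappa & 1\end{pmatrix} \ ,\quad
E:=\begin{pmatrix}0\\1\end{pmatrix} \ .
\end{equation}

The chain is called {\em stable in the mean} if $\smean{X_j}$ tends to a finite limit that does not depend on the initial point $X_1$. It is {\em mean-square stable} if this holds for all first and second moments. These are the properties tested by the eigenvalue conditions of Ref.\ \cite{H02}. The Appendix shows that, trivial cases aside, nothing changes if only the start from rest, $X_1=0$, is considered.

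\subsection{Mean potential\label{sec_mean}}

Averaging Eq.\ (\ref{chain}) gives
\begin{equation}
\label{mean_iter}
\mean{X_{j+1}}=\bar M\left(\mean{X_j}+\kappa\mean{s}E\right) \ ,\quad
\bar M:=\begin{pmatrix}\alpha-\kappa\beta & \beta\\ -\kappa\alpha & \alpha\end{pmatrix} \ .
\end{equation}
This map has a unique fixed point $\bar X$, with components
\begin{equation}
\label{fixed}
\bar x=\frac{\kappa\beta}{(1-\alpha)^2+\kappa\beta}\mean{s} \ ,\quad
\bar w=\frac{\kappa\alpha(1-\alpha)}{(1-\alpha)^2+\kappa\beta}\mean{s} \ .
\end{equation}
The deviation $Z_j:=X_j-\bar X$ obeys $\smean{Z_{j+k}\,|\,X_j}=\bar M^kZ_j$. Since $\bar M$ has trace $2\alpha-\kappa\beta$ and determinant $\alpha^2<1$, its powers tend to zero exactly if $|2\alpha-\kappa\beta|<1+\alpha^2$, that is, if $\kappa\beta<(1+\alpha)^2$. Put $\mu:=\beta/\alpha$. For $\kappa\mu\ge4$ the eigenvalues are real and negative. For $\kappa\mu<4$ they are $\alpha e^{\pm{\rm i}\phi}$, where
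\begin{equation}
\label{phi}
\cos\phi=1-\kappa\mu/2 \ ,\quad 0<\phi<\pi \ .
\end{equation}

\result{1}{The chain is stable in the mean if and only if $\kappa\beta<(1+\alpha)^2$, and the limit is then given by Eq.\ (\ref{fixed}). If $\kappa\beta<4\alpha$, both $\smean{x_{j+k}}-\bar x$ and $\cov(x_j,x_{j+k})$ are, as functions of $k$, linear combinations of $\alpha^k\cos k\phi$ and $\alpha^k\sin k\phi$. Their period is $P=2\pi/\phi$ inputs, corresponding to the mean time $\smean{T}=P\smean{r}$.}

\subsection{Variance of the potential\label{sec_var}}

Consider the quadratic form
\begin{equation}
\label{L}
L(x,w):=Ax^2+2Bxw+Cw^2 \ ,\quad
A:=\epsilon^2+2\kappa b \ ,\quad B:=\epsilon b-\kappa c \ ,\quad C:=2b^2+\epsilon c>0 \ .
\end{equation}
Its coefficients are chosen to satisfy the two relations
\begin{equation}
\label{relations}
bA-\kappa C=\epsilon B \ ,\quad cA+2bB=\epsilon C \ .
\end{equation}
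Averaging one step (\ref{step}) over $r$ alone, we have
\begin{equation}
\label{r_av}
\mean{x'^2}_r=ax^2+2bxp+cp^2 \ ,\quad \mean{x'w'}_r=axp+bp^2 \ ,\quad \mean{w'^2}_r=ap^2 \ ,
\end{equation}
and hence, by Eq.\ (\ref{relations}),
\begin{align*}
\mean{L(x',w')}_r&=aA\,x^2+2(bA+aB)\,xp+(cA+2bB+aC)\,p^2\\
&=aA\,x^2+2(B+\kappa C)\,xp+C\,p^2\\
&=L(x,p+\kappa x)-\left(\epsilon A+2\kappa B+\kappa^2C\right)x^2 \ .
\end{align*}
Since $p+\kappa x=w+\kappa s$, this is the identity
\begin{equation}
\label{key}
\boxed{\ \mean{L(x',w')}_r=L(x,w+\kappa s)-D\,x^2\ }
\end{equation}
with
\begin{equation}
\label{D}
D:=\epsilon A+2\kappa B+\kappa^2C=\epsilon^3+4\epsilon b\,\kappa-\left[(1+a)c-2b^2\right]\kappa^2 \ .
\end{equation}
The square bracket is at least $\epsilon c>0$. Thus $D$ has exactly one positive zero $\kappa_*$, and $D>0$ means $\kappa<\kappa_*$. Equation (\ref{key}) is an energy balance, in which the reversal potentials supply energy and $Dx^2$ is the loss per step. It will also be applied to the unforced chain $H_{k+1}=M_kH_k$, obtained by setting $s=0$. If $h_k$ denotes the first component of $H_k$, summation gives
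\begin{equation}
\label{telescope}
L(H_1)-\mean{L(H_{n+1})}=D\sum_{k=1}^n\mean{h_k^2} \ .
\end{equation}

{\em Stability requires $D>0$.} Take $H_1=E$, and let $X_j$ start from zero. With the same inputs, the chains started from $\pm E$ are $X_j\pm H_j$. Mean-square stability implies
\[
2\mean{|H_j|^2}=\mean{|X_j+H_j|^2}+\mean{|X_j-H_j|^2}-2\mean{|X_j|^2}\to0 \ .
\]
The left side of Eq.\ (\ref{telescope}) then tends to $L(E)=C>0$, so $D>0$.

{\em $D>0$ ensures stability.} First, $L$ is positive definite for $0\le\kappa<\kappa_*$. This is true at $\kappa=0$, where $L=(\epsilon x+bw)^2+(b^2+\epsilon c)w^2$. At a first value $\kappa<\kappa_*$ where it failed, we would have $L\ge0$ and $L(H_1)=0$ for some $H_1\ne0$. Equation (\ref{telescope}) with $n=1$ would force $h_1=0$, which is impossible because $L(0,w)=Cw^2$.

Next, $h_1^2+\smean{h_2^2}$ is a positive definite form in $H_1$, since it equals $cw^2$ at $H_1=(0,w)^{\sf T}$. Equation (\ref{telescope}) with $n=2$ therefore gives $\smean{L(H_3)}\le\theta L(H_1)$ for some $\theta<1$ and all $H_1$. By independence, a product of $k$ matrices $M_i$ thus decays exponentially with $k$ in mean square. Now iterate Eq.\ (\ref{chain}) and number the pairs $(r_i,s_i)$ backward. This shows that $X_{n+1}$ has the same distribution as
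\begin{equation}
\label{series}
M_1\cdots M_nX_1+\kappa\sum_{k=1}^ns_k\,M_1\cdots M_kE \ .
\end{equation}
In mean square, the first term tends to zero and the series converges absolutely. Hence all first and second moments converge to limits independent of $X_1$.

{\em The limit.} The full average of Eq.\ (\ref{key}) is
\[
\mean{L(X_{j+1})}-\mean{L(X_j)}=\kappa^2C\mean{s^2}+2\kappa\mean{s}\left(B\mean{x_j}+C\mean{w_j}\right)-D\mean{x_j^2} \ .
\]
In the stable case the left side tends to zero, and the limit of $\smean{x_j^2}$ can be read off.

\result{2}{For every distribution of $r$, the chain is mean-square stable if and only if $D>0$. In that case
\begin{equation}
\label{variance}
\sigma^2:=\lim_{j\to\infty}\var(x_j)=\frac{\kappa^2C\mean{s^2}+2\kappa\mean{s}\left(B\bar x+C\bar w\right)}{D}-\bar x^2 \ .
\end{equation}}

With Eq.\ (\ref{fixed}) inserted, this is term by term the general variance formula of Ref.\ \cite{H02}. The long denominator appearing there equals $2D$.

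\subsection{Poisson input\label{sec_poisson}}

Let $r$ be exponentially distributed with mean $\rho$. From $\smean{r^ke^{-mr}}=k!\,\rho^k/(1+m\rho)^{k+1}$ we get
\begin{equation}
\label{poisson_params}
\alpha=\frac{1}{1+\rho} \ ,\quad \mu=\frac{\rho}{1+\rho} \ ,\quad a=\frac{1}{1+2\rho} \ ,\quad
\epsilon=2\rho a \ ,\quad b=\rho a^2 \ ,\quad c=2\rho^2a^3 \ .
\end{equation}
Hence $C=c$, $B=(1-\kappa)c$, $\epsilon A=(4\rho+2\kappa)c$, and
\begin{equation}
\label{d}
\bar x=\bar w=\frac{\kappa\mean{s}}{\kappa+\rho} \ ,\quad d:=\frac{D}{c}=4(\kappa+\rho)-\kappa^2 \ .
\end{equation}
Equation (\ref{variance}) becomes $d\,\sigma^2=\kappa^2\smean{s^2}+(4\kappa-2\kappa^2)\smean{s}\bar x-d\,\bar x^2$. The terms $4\kappa\smean{s}\bar x$ and $4(\kappa+\rho)\bar x^2$ cancel, leaving a complete square.

The same limits hold in real time. Switch on the Poisson process at time zero, with the membrane at rest. Seen backward from time $t$, the inputs are again separated by independent exponential intervals. Thus $V(t)$ is distributed as the first component of the series in Eq.\ (\ref{series}), restricted to the terms with $r_1+\dots+r_k\le t$. For $d>0$, this tends to the full series in mean square by dominated convergence.

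\result{3}{For Poisson input, mean-square stability is equivalent to $e\gamma<2+2\sqrt{1+\rho}$. Under this condition, the mean and variance of $x_j$ as $j\to\infty$, and of $V(t)$ as $t\to\infty$, tend to
\begin{equation}
\label{poisson_var}
\bar x=\frac{\kappa\mean{s}}{\kappa+\rho} \ ,\quad
\sigma^2=\frac{\kappa^2\mean{(s-\bar x)^2}}{4\kappa-\kappa^2+4\rho} \ .
\end{equation}
In particular, $\gamma\le4/e$ gives stability at every input rate, whereas $\gamma>4/e$ gives instability at all sufficiently high rates.}

\subsection{Steady states and noise-driven oscillations\label{sec_osc}}

To describe individual trajectories, we assume Poisson input and $\kappa<4$, as in Ref.\ \cite{H02}. Then $\kappa\mu<4$, and Eq.\ (\ref{phi}) gives the mean period
\begin{equation}
\label{period}
\mean{T}=\frac{\pi\rho}{\arcsin\left(\frac12\sqrt{\kappa\mu}\right)}\sim2\pi\sqrt{\frac{\rho}{\kappa}}\quad\mbox{as $\rho\to0$.}
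\end{equation}
Up to a constant factor, Hillenbrand's measure of oscillation strength is the positive definite form
\begin{equation}
\label{q}
q(x,w):=\kappa x^2-\kappa\mu\,xw+\mu w^2=\kappa\left(1-\frac{\kappa\mu}{4}\right)x^2+\mu\left(w-\frac{\kappa x}{2}\right)^2 \ .
\end{equation}
The matrix $\bar M/\alpha$ maps $(x,v+\kappa x)$ to $(x+\mu v,v)$, and $q$ equals $\kappa x^2+\kappa\mu xv+\mu v^2$ at both points. In the Euclidean norm $\sqrt q$, therefore, $\bar M/\alpha$ is a rotation through the angle $\phi$. The first component of $\bar M^kZ_j$ is
\begin{equation}
\label{amplitude}
\alpha^kR_j\cos(k\phi+\psi_j) \ ,\quad R_j^2:=\frac{q(Z_j)}{\kappa(1-\kappa\mu/4)} \ ,
\end{equation}
with amplitude $R_j$ and phase $\psi_j$ determined by $X_j$. We have to find out whether this amplitude survives, and whether the trajectory follows the sinusoid.

{\em The amplitude.} By Eq.\ (\ref{poisson_params}), the averages (\ref{r_av}) satisfy
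\[
(1+2\rho)\mean{x'^2}_r=x^2+2\rho\mean{x'w'}_r \ ,\quad
(1+2\rho)\mean{x'w'}_r=xp+\rho\mean{w'^2}_r \ .
\]
Take full averages, let $j\to\infty$, and recall that $\bar w=\bar x$. The first equation gives $\cov(x,w)=\sigma^2$. In the second, $\smean{xp}=\smean{xw}+\rho\bar x^2-\kappa\sigma^2$, so that $\var(w)=(2+\kappa/\rho)\sigma^2$. The limit of $\smean{q(Z_j)}$ and the initial value for a start from rest are thus
\begin{equation}
\label{q_limit}
q_\infty=2\sigma^2\,\frac{\kappa+\rho}{1+\rho} \ ,\quad q_0:=q(\bar X)=\bar x^2\,\frac{\kappa+\rho}{1+\rho} \ .
\end{equation}

{\em The error.} Let $n\ge1$ and $n\rho\le1$. Write $K$ for constants that depend only on $\kappa$. By Eq.\ (\ref{q}), $q$ lies between two such positive multiples of $x^2+\rho w^2$. We have $Z_{j+1}=\bar MZ_j+\zeta_j$ with the martingale differences
\[
\zeta_j=(M_j-\bar M)\left(X_j+\kappa\mean{s}E\right)+\kappa\left(s_j-\mean{s}\right)M_jE \ .
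\]
The entries of $M_j$ are Lipschitz functions of $r_j$, so their variances are at most $K\rho^2$. Moreover, $M_jE=e^{-r_j}(r_j,1)^{\sf T}$ gives $\smean{q(M_jE)}\le K\rho$. Since $|\bar x|=|\bar w|\le|\smean{s}|$ and $\rho|Z_j|^2\le Kq(Z_j)$, it follows that
\begin{equation}
\label{noise}
\mean{q(\zeta_j)}\le K\rho\,G_j \ ,\quad G_j:=\mean{q(Z_j)}+\mean{s^2} \ .
\end{equation}
From $\smean{q(Z_{j+1})}=\alpha^2\smean{q(Z_j)}+\smean{q(\zeta_j)}$ we get $G_{j+1}\le(1+K\rho)G_j$, hence $G_{j+i}\le KG_j$ for $i\le n$. Doob's inequality \cite{Doob53} states that a square-integrable martingale $N_k$ in a Euclidean space obeys $\smean{\max_{k\le n}|N_k|^2}\le4\smean{|N_n|^2}$. Apply it in the norm $\sqrt q$ to $N_k:=\sum_{i=0}^{k-1}\bar M^{-i-1}\zeta_{j+i}$. Because $Z_{j+k}-\bar M^kZ_j=\bar M^kN_k$ and $\alpha^{-n}\le e$, this yields
\begin{equation}
\label{doob}
\mean{\max_{k\le n}q\!\left(Z_{j+k}-\bar M^kZ_j\right)}\le4\sum_{i=0}^{n-1}\alpha^{-2i-2}\mean{q(\zeta_{j+i})}\le Kn\rho\,G_j \ .
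\end{equation}
Finally, take first components. The factor $\alpha^k$ in Eq.\ (\ref{amplitude}) may be dropped within this error, since $(1-\alpha^k)^2\le n\rho$.

\result{4}{Assume Poisson input and $\gamma<4/e$. If $\smean{s}\ne0$, then
\begin{equation}
\label{ratio}
\frac{q_\infty}{q_0}=\frac{2\sigma^2}{\bar x^2}=\frac{2}{4\kappa-\kappa^2+4\rho}\left[\rho^2+(\kappa+\rho)^2\,\frac{\var(s)}{\mean{s}^2}\right] \ .
\end{equation}
For any value of $\smean{s}$, all $j$, and $1\le n\le1/\rho$,
\begin{equation}
\label{path}
\mean{\max_{0\le k\le n}\left[x_{j+k}-\bar x-R_j\cos(k\phi+\psi_j)\right]^2}\le Kn\rho\left(\mean{R_j^2}+\mean{s^2}\right) \ ,
\end{equation}
where $K$ depends only on $\gamma$.}

The regimes described in Ref.\ \cite{H02} follow. If all reversal potentials are equal, the ratio (\ref{ratio}) is below $\rho/2$, and at high rates the potential settles close to $\bar x$. In general the ratio exceeds $\kappa\,\var(s)/(2\smean{s}^2)$, so widely spread reversal potentials keep the potential moving. A fixed number of periods corresponds to $n\rho=O(\sqrt\rho)$ by Eq.\ (\ref{period}). Over such a window the error (\ref{path}) is $O(\sqrt\rho)$, both at the start from rest and as $j\to\infty$. In contrast,
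\begin{equation}
R_1^2\to\mean{s}^2 \ ,\quad \lim_{j\to\infty}\mean{R_j^2}\to\frac{2\kappa}{4-\kappa}\,\var(s)\quad\mbox{as $\rho\to0$.}
\end{equation}
Individual trajectories are therefore sinusoidal, with vanishing relative mean-square error, initially if $\smean{s}\ne0$ and at arbitrarily late times if $\var(s)>0$. At lower rates the oscillation gives way to fluctuations, in the sense that the covariance is damped by the factor $(1+\rho)^{-P}$ within each period; cf.\ Result 1.

\section{Summary and discussion}

The stability conditions, asymptotic moments, oscillation period, and damping ratio of the undelayed model have been derived without appeal to any calculation in Ref.\ \cite{H02}. The Markov chain, the treatment of the mean, and the form $q$ are Hillenbrand's; the underlying control loop goes back to Ref.\ \cite{HvH00}. The simplification lies in Eq.\ (\ref{key}). Necessity, sufficiency, and the variance are all read from it, and the two stability surfaces of Ref.\ \cite{H02} are replaced by the sign of $D$. The bound (\ref{path}) takes the place of a comparison of time scales, which is recovered in the Appendix.

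Three statements of Ref.\ \cite{H02} become more precise. First, $4/e$ is the high-rate limit of the Poisson threshold for $\gamma$, and the threshold at any finite rate is strictly larger. Second, a convergent variance does not in general require complex eigenvalues of $\bar M$. Poisson input with $\rho=3$ and $\kappa=11/2$ has $d>0$ and $\kappa\mu>4$. Third, moments at input times need not equal moments in real time. They do in the limit for stable Poisson input, but under periodic input $\smean{V(t)}$ in general has no limit.

\subsection{Stability in stochastic systems}

Seeking a quadratic Lyapunov function with a prescribed mean loss is a classical method \cite{Khasminskii12}. Explicit mean-square conditions are known for oscillators perturbed by Gaussian white noise \cite{Shumafov21} and for oscillators with shot noise in the damping \cite{Mendez11}. For impulses at renewal times \cite{Antunes12} and for general recursions with independent random matrices \cite{Moussa26}, stability is characterized by a spectral radius or by feasibility of a matrix inequality. The point here is that a loss proportional to $x^2$ alone leaves only the two linear relations (\ref{relations}) to be solved, and at the same time singles out the moment of interest. The backward numbering in Eq.\ (\ref{series}) is a standard device for iterated random maps \cite{Diaconis99}. Apart from the factor $e^{-r_j}$, the $M_j$ are transfer matrices for randomly spaced point scatterers, whose moment growth is studied in localization theory; see, e.g., \cite{Texier19}.

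\subsection{Fluctuations in neural systems}

Voltage statistics under conductance-based shot noise have been calculated perturbatively \cite{Richardson06} and, for instantaneous synapses, exactly \cite{Becker23}. In those models the driving force follows the present potential. In Eq.\ (\ref{model}) it is fixed at the onset of each PSP, and this lag is what permits overshoot.

Equation (\ref{poisson_var}) also displays the mechanism proposed in Ref.\ \cite{H02} for hyperpolarization-induced activity. Let $s=-s_0<0$ with probability $f$, and $s=s_0$ otherwise. For $\kappa<4$ and $\rho\to0$,
\begin{equation}
\bar x\to(1-2f)\,s_0 \ ,\quad \sigma\to2s_0\sqrt{\frac{\kappa f(1-f)}{4-\kappa}} \ .
\end{equation}
A small hyperpolarizing fraction lowers the mean in proportion to $f$, but raises the standard deviation in proportion to $\sqrt f$. This is a statement about moments. The evidence for the resulting threshold crossings remains the simulation in Ref.\ \cite{H02}.

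\appendix
\section{}

The following two supplements complete the comparison with Ref.\ \cite{H02}. Neither is used in the proofs of Results 1--4.

{\em Start from rest.} Let $X_1=0$. Then $\smean{X_{j+1}}-\smean{X_j}=\kappa\smean{s}\bar M^jE$, and the vectors $E$ and $\bar ME$ span the plane. For $\smean{s}\ne0$, convergence of the mean therefore forces $\bar M^j\to0$, which is stability in the mean.

Similarly, for $\smean{s^2}>0$, convergence of the first and second moments from rest forces $D>0$. By Eq.\ (\ref{telescope}), it suffices to show that $\smean{|H_k|^2}\to0$ for $H_1=E$. If $r$ is constant, then $M_j=\bar M$, and the total variance of $X_{n+1}$ is $\kappa^2\var(s)\sum_{k=1}^n|\bar M^kE|^2$. Since $\var(s)$ and $\smean{s}$ do not both vanish, $\bar M^kE\to0$.

If $r$ is not constant, put ${\cal T}S:=\smean{M_1SM_1^{\sf T}}$. By Eq.\ (\ref{chain}), the limiting covariance matrix satisfies $\Sigma={\cal T}\Sigma+\Xi$, where $\Xi$ is the covariance matrix of $M_1(\bar X+\kappa s_1E)$. Thus $\sum_k{\cal T}^k\Xi\le\Sigma$, and ${\cal T}^k\Xi\to0$. The lower diagonal entry of $\Xi$ is at least $\var(e^{-r})\smean{p^2}$, with $p=\bar w+\kappa(s-\bar x)$. It is positive, because $\var(p)=\kappa^2\var(s)$ and $\smean{p}=\bar w/\alpha$ do not both vanish. Hence $\Xi\ne0$. For any nonzero vector $X$ with $w\ne\kappa x$, the direction of $M_1X$ is a one-to-one function of $r_1$. A nonzero vector with $w=\kappa x$ is mapped to one with $w\ne\kappa x$. As the $M_j$ are invertible, ${\cal T}^2\Xi$ is positive definite. It dominates a positive multiple of $EE^{\sf T}$, so ${\cal T}^k(EE^{\sf T})\to0$, as required.

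{\em Relaxation rates for Poisson input.} The derivation of Eq.\ (\ref{key}) is purely algebraic in $a$, $b$, $c$. Dividing these three numbers by any complex $\nu\ne0$ produces a form $L_\nu$ and a number $D_\nu$ with $\nu^{-1}\smean{L_\nu(M_1X)}=L_\nu(X)-D_\nu x^2$. For Poisson input $2b^2=ac$, so that $L_\nu(E)=c/\nu\ne0$. Each zero of $D_\nu$ is hence an eigenvalue of the second-moment map. With $\nu=a(1+\delta)$,
\begin{equation}
\nu^3D_\nu=(\nu-a)^3+4\kappa b\,\nu(\nu-a)-\kappa^2c\,\nu^2
=a^3\left(\delta^3+4\kappa\rho\,\nu\delta-2\kappa^2\rho^2\nu^2\right) \ .
\end{equation}
As $\rho\to0$, the substitutions $\delta=\rho u$ and $\delta=\sqrt\rho\,u$ give the limiting equations $4\kappa u=2\kappa^2$ and $u^3+4\kappa u=0$, whose roots are simple. There is thus a real eigenvalue $\nu_1=1-(2-\kappa/2)\rho+O(\rho^2)$ and a complex conjugate pair $\nu_{2/3}$. The product of all three is $a^3$, whence $|\nu_{2/3}|=1-(2+\kappa/4)\rho+O(\rho^2)$. For the fluctuation time $Q:=-1/\ln\min_i|\nu_i|$ of Ref.\ \cite{H02}, Eq.\ (\ref{period}) now gives
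\begin{equation}
\frac{P}{Q}=\frac{(8+\kappa)\pi}{2\sqrt\kappa}\,\sqrt\rho+O\!\left(\rho^{3/2}\right) \ ,
\end{equation}
in agreement with the ratio found there.

\end{document}
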